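# Second order optimal convex combinations of weighted sample quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an i.i.d. sample whose distribution function is linear near its α quantile, with positive slope and error $o(|t|^{3/2})$. Knight and Bassett showed that mixing the sample quantile with quantiles of disjoint subsamples can multiply the variance of the limiting Bahadur-Kiefer remainder by $\sqrt2-1/2\approx0.9142$, and by no smaller factor. We allow arbitrary overlaps and, more generally, arbitrary bounded, non-negative, non-random weights that preserve the linear term. For every fixed $m\ge2$ we find the exact smallest factor attainable by a convex combination of $m$ weighted α quantiles, and an estimator attaining it. The factor is 0.9059 for $m=2$, 0.8631 for $m=3$, and $2^{-1/2}\{1+3/(2m)\}+O(m^{-2})$ in general. Ordinary subsamples come within $O(m^{-2})$ of this optimum, and negative coefficients can gain at most $O(m^{-2})$. The same factors apply to regression quantiles with bounded covariates, under a conditional version of the smoothness assumption.

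## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, fix $0<\alpha<1$, and assume that $F(q+t)=\alpha+tf+o(|t|^{3/2})$ as $t\to0$, where $f>0$. The sample quantile $\widehat q_n$ minimizes $\sum_i\rho_\alpha(X_i-t)$, where $\rho_\alpha(x)=x\{\alpha-I[x<0]\}$. In the representation

$$\sqrt n(\widehat q_n-q)=\frac1{f\sqrt n}\sum_{i=1}^n\{\alpha-I[X_i\le q]\}+\widehat R_n$$

of Bahadur (1966) and Kiefer (1967), $n^{1/4}\widehat R_n$ has a limit law with variance $\{2\alpha(1-\alpha)/\pi\}^{1/2}/f^2$. For any other estimator with the same linear term, we call the variance of its limiting remainder, divided by this number, its *variance ratio*.

Knight and Bassett (n.d., Theorems 2 and 3) minimized the variance ratio over mixtures of $\widehat q_n$ with an average of quantiles from disjoint subsamples. Their optimum, $\sqrt2-1/2\approx0.9142$, uses three quantiles: those of the whole sample and of its two halves. They also obtained 0.7773 by averaging running quantiles and $1/\sqrt2$ by bagging or half-sample subagging (Breiman, 1996; Bühlmann and Yu, 2002). These last estimators combine a number of quantiles that grows without bound. This leaves open how much can be gained from a given number $m$ of quantiles.

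We answer this question for convex combinations of α quantiles computed with non-random weights. The optimal estimator splits the sample into $m$ equal blocks, computes $m$ quantiles of the whole sample, each giving extra weight to one block, and averages them. Two such quantiles improve on the three of Knight and Bassett, and ten improve on their running quantiles.

Balanced systems of subsamples have a long history in resampling. See Graham *et al.* (1990) for bootstrap simulation, Shao and Wu (1992) for variance estimation for quantiles, and Papakonstantinou *et al.* (2014) for bagging. Those papers concern other criteria. The main difficulty here is a lower bound that allows unequal subsample sizes and unequal coefficients.

Section 2 derives the variance ratio of a general combination, including the regression case. Section 3 minimizes it. Section 4 treats ordinary subsamples, and section 5 treats negative coefficients.

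## 2 Combining weighted quantiles; second order theory

We work with regression quantiles (Koenker and Bassett, 1978). Let $(\boldsymbol x_i,Y_i)$ be i.i.d., with $\boldsymbol x_i\in\mathbb R^p$ and $\varepsilon_i=Y_i-\boldsymbol x_i^T\beta$. The setting of section 1 is the case $p=1$, $\boldsymbol x_i=1$.

Fix $m$. Given weights $w_{ij}$, which may depend on $n$, let $\widehat\beta_n^{(j)}$ be any minimizer of

$$\sum_{i=1}^n w_{ij}\,\rho_\alpha(Y_i-\boldsymbol x_i^Tt),\qquad j=1,\dots,m.$$

A subsample $I_j$ corresponds to $w_{ij}=(n/|I_j|)I[i\in I_j]$. For non-random coefficients with $\sum_jc_{nj}=1$, put $\widetilde\beta_n=\sum_jc_{nj}\widehat\beta_n^{(j)}$.

The following result extends Theorem 2 of Knight and Bassett. For second order limits of a single $L_1$ estimator, see Knight (1997, 1998) and Arcones (1998). The convexity argument in the proof is of the kind used by Pollard (1991) and Knight (1998).

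**THEOREM 1.** Suppose that

(a) $\boldsymbol x_1$ is bounded, and $P(\varepsilon_1\le t\mid\boldsymbol x_1=\boldsymbol x)=\alpha+tf(\boldsymbol x)+o(|t|^{3/2})$ as $t\to0$, uniformly in $\boldsymbol x$, where $f$ is bounded and $H=E[f(\boldsymbol x_1)\boldsymbol x_1\boldsymbol x_1^T]$ is positive definite;

(b) the $w_{ij}$ are non-random, non-negative and uniformly bounded, with $n^{-1}\sum_iw_{ij}=1$ and $n^{-1}\sum_iw_{ij}w_{ik}\to g_{jk}$;

(c) $c_{nj}\to c_j$, and $\Delta_i=\sum_jc_{nj}w_{ij}-1$ satisfies $\sum_i\Delta_i^2=o(n^{1/2})$.

Define $\widetilde R_n$ by

$$\sqrt n(\widetilde\beta_n-\beta)=\frac{H^{-1}}{\sqrt n}\sum_{i=1}^n\boldsymbol x_i\{\alpha-I[\varepsilon_i\le0]\}+\widetilde R_n .$$

Then $n^{1/4}\widetilde R_n$ converges in distribution to a vector with mean zero and covariance $\kappa(c,G)\,\Omega$. Here $G=(g_{jk})$,

$$\kappa(c,G)=\sum_jc_j\sqrt{g_{jj}}-\frac12\sum_{j,k}c_jc_k\,g_{jk}\sqrt{g_{jj}+g_{kk}-2g_{jk}},\tag{1}$$

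$$\Omega=\sqrt{2/\pi}\;H^{-1}E\big[f(\boldsymbol x_1)(\boldsymbol x_1^T\Sigma\boldsymbol x_1)^{1/2}\boldsymbol x_1\boldsymbol x_1^T\big]H^{-1},$$

and $\Sigma=\alpha(1-\alpha)H^{-1}E[\boldsymbol x_1\boldsymbol x_1^T]H^{-1}$.

**Proof.** Let $\psi_i(u)=\alpha-I[\varepsilon_i\le\boldsymbol x_i^Tu/\sqrt n]$ and define

$$S_{nj}(u)=n^{-1/2}\sum_iw_{ij}\boldsymbol x_i\psi_i(u),\qquad V_{nj}=H^{-1}S_{nj}(0),$$

$$B_{nj}(u)=n^{1/4}\{S_{nj}(u)-S_{nj}(0)+Hu\}.$$

By (a) and (b), $EB_{nj}(u)\to0$ uniformly on compact sets. Also $\mathrm{Cov}(V_{nj},V_{nk})\to g_{jk}\Sigma$, $\mathrm{Cov}(B_{nj}(u),V_{nk})=O(n^{-1/4})$, and $\mathrm{Cov}(B_{nj}(u),B_{nk}(v))\to g_{jk}\Psi(u,v)$, where

$$\Psi(u,v)=\tfrac12E\big[f(\boldsymbol x_1)\boldsymbol x_1\boldsymbol x_1^T\{|\boldsymbol x_1^Tu|+|\boldsymbol x_1^Tv|-|\boldsymbol x_1^T(u-v)|\}\big].$$

All summands are $O(n^{-1/4})$, so the finite dimensional distributions have Gaussian limits.

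For tightness, fix a cube. Choose $\delta_n=o(n^{-1/4})$ with $\delta_n\ge n^{-1/3}$ such that the error term in (a) is at most $\delta_n/\sqrt n$ for all $t=\boldsymbol x^Tu/\sqrt n$ with $u$ in the cube. For distinct points $u,v$ of a grid of mesh $\delta_n$, Rosenthal's inequality bounds the $(2p+2)$th moment of the centred increment of $B_{nj}$ by

$$C\{|u-v|^{p+1}+n^{-p/2}|u-v|\}\le 2C|u-v|^{p+1}.$$

By Kolmogorov's criterion, the multilinear interpolant of the centred grid values is tight.

On a grid cell, $B_{nj}$ oscillates by at most $C(n^{-1/4}N+n^{1/4}\delta_n)$, where $N$ counts the $i$ for which $\psi_i$ is not constant on the cell. This count is binomial with mean $O(\sqrt n\delta_n)=o(n^{1/4})$. Chernoff's bound and a union bound over the $O(n^{p/3})$ cells show that the largest oscillation is $o_p(1)$.

Hence $(B_{nj},V_{nj})_{j\le m}$ converges weakly, uniformly on compact sets, to a centred Gaussian limit $(B_j,V_j)_{j\le m}$. The $B_j$ are continuous and jointly independent of the $V_j$.

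Next let $Z_{nj}(u)=\sum_iw_{ij}\rho_\alpha(\varepsilon_i-\boldsymbol x_i^Tu/\sqrt n)$, which has subgradient $-S_{nj}(u)$. Uniformly for bounded $h$,

$$\begin{aligned}\sqrt n\{Z_{nj}(V_{nj}+n^{-1/4}h)-Z_{nj}(V_{nj})\}&=\tfrac12h^THh-\int_0^1h^TB_{nj}(V_{nj}+n^{-1/4}th)\,dt\\&=\tfrac12h^THh-h^TB_{nj}(V_{nj})+o_p(1).\end{aligned}$$

The left side is convex in $h$ and $B_{nj}(V_{nj})=O_p(1)$. So its minimizers all equal $H^{-1}B_{nj}(V_{nj})+o_p(1)$, and

$$n^{1/4}\widetilde R_n=H^{-1}\sum_jc_{nj}B_{nj}(V_{nj})+n^{-1/4}H^{-1}\sum_i\Delta_i\boldsymbol x_i\psi_i(0)+o_p(1).\tag{2}$$

The second term is $o_p(1)$ by (c). The limit is therefore $H^{-1}\sum_jc_jB_j(V_j)$.

Conditioning on the $V_j$ and using the formula for the mean absolute value of a normal variable, we find that the limit has mean zero and covariance

$$\frac12\sum_{j,k}c_jc_kg_{jk}\Big\{\sqrt{g_{jj}}+\sqrt{g_{kk}}-\sqrt{g_{jj}+g_{kk}-2g_{jk}}\Big\}\,\Omega .$$

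Finally, $n^{-1}\sum_iw_{ij}\Delta_i\to0$ gives $\sum_kg_{jk}c_k=1$, and (1) follows. □

The unweighted estimator has $\kappa=1$, so $\kappa(c,G)$ is the variance ratio. It does not depend on α, on $p$, or on the distribution of the data. The full sample with coefficient $t$ and its halves with coefficients $(1-t)/2$ give $\kappa=t+(1-t)\sqrt2-t(1-t)$, whose minimum is the value $\sqrt2-1/2$ of Knight and Bassett.

Nothing is lost by the balance requirement in (c). If $n^{-1/2}\sum_i\Delta_i^2\to\iota\in(0,\infty)$, the second term of (2) is asymptotically independent of the $B_{nj}$ and adds $\iota\Sigma$ to the covariance. If $\iota=\infty$, then $n^{1/4}\widetilde R_n$ is not tight.

Every pair $(c,G)$ arising in Theorem 1 satisfies

$$\mathbf 1^Tc=1,\qquad Gc=\mathbf 1,\qquad G-\mathbf 1\mathbf 1^T\text{ is positive semidefinite},$$

the last matrix being the limiting Gram matrix of the centred weights $w_{ij}-1$. We call any such pair a *design of size* $m$. It is *convex* if all $c_j\ge0$.

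## 3 The best convex combination of m quantiles

For $b\ge0$, define the *symmetric design* by

$$c_j=\frac1m,\qquad G(b)=\frac{b\mathbf 1\mathbf 1^T+I}{b+1/m}.$$

Its variance ratio is

$$\phi_m(b)=\left(\frac{b+1}{b+1/m}\right)^{1/2}-\frac{(1-1/m)\,b}{\sqrt2\,(b+1/m)^{3/2}}.\tag{3}$$

To realize it, split the indices into blocks $I_1,\dots,I_m$ whose sizes $n_j$ differ by at most one, and take

$$w_{ij}=1-\theta+\theta\frac n{n_j}I[i\in I_j],\qquad c_{nj}=\frac{n_j}n,\qquad\theta=(mb+1)^{-1/2}.\tag{4}$$

Then $\Delta_i=0$, $g_{jj}=1+(m-1)\theta^2$, and $g_{jk}=1-\theta^2$ for $j\ne k$, as required. In other words, we mix the objective functions of the full sample and of a block, rather than their minimizers.

For $m\ge2$, let $b_m>1$ solve

$$(mb+1)\left(1-\sqrt{\frac2{b+1}}\right)=3.\tag{5}$$

The left side increases on $[1,\infty)$, vanishes at 1, and exceeds 3 at 4. So $b_m$ is unique and $1<b_m<4$. Write $\kappa_m=\phi_m(b_m)$.

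**THEOREM 2.** For every $m\ge2$, every convex design of size $m$ satisfies

$$\kappa(c,G)\ge\kappa_m,$$

with equality if and only if $c_j=1/m$ for all $j$ and $G=G(b_m)$. Thus, under the conditions of Theorem 1, the estimator (4) with $b=b_m$ has the smallest limiting remainder covariance matrix among convex combinations of $m$ weighted quantiles.

We first record an elementary inequality.

**LEMMA 1.** Let $1\le b\le4$, $\ell>1/\sqrt2$, $r=1/\ell$, $s=(2\ell^2-1)^{1/2}$ and $\gamma=b(2-r)+2(3\ell-2)$. Then

$$b\{4\ell-2-s-2(r-1)^2\}+2s^3\ge\frac{\gamma^2}{b+2},$$

and the inequality is strict unless $\ell=1$.

**Proof.** Put $d=1-\ell$. The first two derivatives of $s^3$ with respect to $\ell$ are $6\ell s$ and $12s+6/s\ge12\sqrt2$. Hence

$$s^3\ge1-6d+6\sqrt2\,d^2\ge(3\ell-2)^2-0.55\,d^2 .$$

Let $h=r(2\ell-1+s)=2-r+\sqrt{2-r^2}>0$. Since $(2\ell-1)^2-s^2=2d^2$ and $r-1=dr$,

$$\begin{aligned}4\ell-2-s-2(r-1)^2-(2-r)^2&=d^2r\,(2/h+2-3r)\\&\ge d^2r\big(2\sqrt2-2r-\sqrt{2-r^2}\big)\\&\ge-(\sqrt{20}-4)\,d^2\ \ge\ -d^2/2 .\end{aligned}$$

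Here we used $2/h+h\ge2\sqrt2$, then $2r+\sqrt{2-r^2}\le\sqrt{10}$ and $r<\sqrt2$. Moreover,

$$b(2-r)^2+2(3\ell-2)^2=\frac{\gamma^2}{b+2}+\frac{2b}{b+2}(3-r)^2d^2,$$

and $(3-r)^2>5/2$. The difference between the two sides of the claim is therefore at least

$$\left(\frac{5b}{b+2}-\frac b2-1.1\right)d^2 .$$

The bracket is concave in $b$ and positive at $b=1$ and $b=4$. □

The proof of Theorem 2 replaces the kernel in (1) by a tangent, controls the tangent by positive definiteness, and keeps only the diagonal of the remainder. This is the strategy of the linear programming bounds for energy on spheres (Yudin, 1993; Cohn and Kumar, 2007). Here the points lie on no common sphere and carry unequal masses, and Lemma 1 accounts for both features.

**Proof of Theorem 2.** *Step 1: a decomposition.* For the moment let $b\ge0$ and $\epsilon>0$ be arbitrary, and put

$$y_{jk}=(b+\epsilon)(g_{jk}-1)+\epsilon .$$

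The matrix $(y_{jk})$ is positive semidefinite, $\sum_ky_{jk}c_k=\epsilon$, and $z_j=y_{jj}\ge\epsilon$. Define

$$L_{jk}=\Big(\frac{z_j+z_k}2\Big)^{1/2},\quad D_{jk}=(L_{jk}^2-y_{jk})^{1/2},\quad\ell_j=\Big(\frac{1+z_j}2\Big)^{1/2},\quad r_j=\frac1{\ell_j},\quad a=\Big(\frac{b+1}2\Big)^{1/2}.$$

By (1), the quantity $\Theta=\sqrt2(b+\epsilon)^{3/2}\kappa(c,G)$ equals

$$2(b+\epsilon)\sum_jc_j(\ell_j^2+a^2-1)^{1/2}-\sum_{j,k}c_jc_k(b+y_{jk})D_{jk}.$$

Put

$$M_{jk}=\frac b{2L_{jk}}-L_{jk},\qquad e_{jk}=(L_{jk}-D_{jk})^2\Big(\frac b{2L_{jk}}+L_{jk}+D_{jk}\Big)\ge0.$$

Since $y=L^2-D^2$, we have $-(b+y)D=-bL+yM+e$ entrywise. Therefore

$$\Theta=2(b+\epsilon)\sum_jc_j(\ell_j^2+a^2-1)^{1/2}-b\sum_{j,k}c_jc_kL_{jk}+\sum_{j,k}c_jc_ky_{jk}M_{jk}+\sum_{j,k}c_jc_ke_{jk}.\tag{6}$$

When $\epsilon=1/m$, the symmetric design with parameter $b$ has $(y_{jk})=I$, and its value of $\Theta$ is

$$\Theta^*=2a(b+\epsilon)-b+\epsilon b .$$

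*Step 2: the third sum in (6).* Let $\eta_j(t)=e^{-tz_j/2}-e^{-t/2}$. From

$$L=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tL^2})t^{-3/2}dt,\qquad\frac1L=\frac1{\sqrt\pi}\int_0^\infty e^{-tL^2}t^{-1/2}dt\tag{7}$$

we obtain

$$M_{jk}-\Big(\frac{br_j}2-\ell_j\Big)-\Big(\frac{br_k}2-\ell_k\Big)+\Big(\frac b2-1\Big)=\frac1{2\sqrt\pi}\int_0^\infty\eta_j(t)\eta_k(t)\,(bt^{-1/2}+t^{-3/2})\,dt .$$

This matrix is positive semidefinite. By Schur's product theorem, so is its entrywise product with $(y_{jk})$. Using $\sum_ky_{jk}c_k=\epsilon$, we get

$$\sum_{j,k}c_jc_ky_{jk}M_{jk}\ge\epsilon\sum_jc_j\Big(br_j-2\ell_j+1-\frac b2\Big).\tag{8}$$

This step does not use the signs of the $c_j$.

*Step 3: the second sum in (6).* We claim that

$$K_{jk}=\ell_j+\ell_k-1-L_{jk}-(r_j-1)(r_k-1)\ge0 .$$

Write $P=(\ell_j-1)(\ell_k-1)$, $A=\ell_j+\ell_k-1>0$ and $L=L_{jk}$. Then $A^2-L^2=2P$, so

$$K_{jk}=\frac{2P}{A+L}-\frac P{\ell_j\ell_k}=\frac{P\{(\ell_j\ell_k-A)+(\ell_j\ell_k-L)\}}{\ell_j\ell_k(A+L)}.$$

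Now $\ell_j\ell_k-A=P$ and $\ell_j^2\ell_k^2-L^2=P(\ell_j+1)(\ell_k+1)$. Both differences in braces thus have the sign of $P$, which proves the claim.

Since the $c_j$ are non-negative, we may drop the square $\{\sum_jc_j(r_j-1)\}^2$ and the off-diagonal entries of $K$ to obtain

$$-\sum_{j,k}c_jc_kL_{jk}\ge-\sum_jc_j(2\ell_j-1)+\sum_jc_j^2K_{jj}.\tag{9}$$

*Step 4: completing squares.* Now take $\epsilon=1/m$ and $b=b_m$, so that (5) reads $(b+\epsilon)(1-1/a)=3\epsilon$. Since $a>1$, convexity gives

$$(\ell_j^2+a^2-1)^{1/2}\ge a+(\ell_j-1)/a .$$

Insert this bound, (8) and (9) into (6). Apart from the terms in $K$ and $e$, the coefficient of $c_j$ is

$$2(b+\epsilon)\Big(a+\frac{\ell_j-1}a\Big)-b(2\ell_j-1)+\epsilon\Big(br_j-2\ell_j+1-\frac b2\Big)=\Theta^*+\epsilon\Big(\frac{b+2}2-\gamma_j\Big),$$

where $\gamma_j=b(2-r_j)+2(3\ell_j-2)$. As $m\epsilon=1$, it follows that

$$\Theta-\Theta^*\ge\sum_j\Big\{c_j^2(e_{jj}+bK_{jj})-\epsilon c_j\gamma_j+\epsilon^2\frac{b+2}2\Big\}+\sum_{j\ne k}c_jc_ke_{jk}.$$

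With $s_j=\sqrt{z_j}$ we have $e_{jj}=bs_j/2+s_j^3$ and $K_{jj}=2\ell_j-1-s_j-(r_j-1)^2$. So $2(e_{jj}+bK_{jj})$ is the left side of Lemma 1 at $\ell=\ell_j$. Hence

$$\Theta-\Theta^*\ge\frac{b+2}2\sum_j\Big(\frac{c_j\gamma_j}{b+2}-\frac1m\Big)^2+\sum_{j\ne k}c_jc_ke_{jk}\ge0 .$$

If equality holds, every square vanishes, so every $c_j$ is positive. The strictness in Lemma 1 then forces $\ell_j=1$, whence $\gamma_j=b+2$ and $c_j=1/m$. Finally $e_{jk}=0$ forces $y_{jk}=0$ for $j\ne k$. Thus $G=G(b_m)$. □

Some values are as follows.

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $b_m$ | 3.762 | 3.040 | 2.644 | 2.389 | 1.813 |
| $\theta$ in (4) | 0.343 | 0.314 | 0.294 | 0.278 | 0.229 |
| $\kappa_m$ | 0.9059 | 0.8631 | 0.8373 | 0.8197 | 0.7766 |

**EXAMPLE 1.** Compute one quantile with the first half of the data counted twice, and another with the second half counted twice. Their average is the symmetric design with $m=2$ and $b=4$. Its variance ratio is $\sqrt{10}/3-4/27\approx0.9059$, which is below $\sqrt2-1/2$ and within $10^{-4}$ of $\kappa_2$. ◇

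## 4 Returning to subsamples

The weights (4) are not those of a subsample, but subsamples can realize the symmetric design for certain values of $b$. Fix an integer $1\le\nu<m$. Divide the indices into $\binom m\nu$ cells whose sizes differ by at most one, labelled by the $\nu$-subsets of $\{1,\dots,m\}$. Let subsample $j$ be the union of the cells whose label contains $j$, and take $c_{nj}=1/m$.

Then $\Delta_i=O(1/n)$, $g_{jj}=m/\nu$, and $g_{jk}=m(\nu-1)/\{\nu(m-1)\}$ for $j\ne k$. This is the symmetric design with $b=(\nu-1)/(m-\nu)$. The blocks of any balanced incomplete block design with $m$ points and block size $\nu$ would serve equally well as labels.

**THEOREM 3.** (a) Among convex designs of $m$ subsamples, each containing a limiting fraction $\nu/m$ of the data, the smallest variance ratio is $\phi_m\{(\nu-1)/(m-\nu)\}$.

(b) Let $\kappa_m^{\rm sub}$ be the infimum of the variance ratio over all convex designs of $m$ subsamples, of any sizes and overlaps. Then $\kappa_m\le\kappa_m^{\rm sub}$, and as $m\to\infty$ both equal

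$$\frac1{\sqrt2}\Big(1+\frac3{2m}\Big)+O(m^{-2}).\tag{10}$$

**Proof.** (a) Use (6) with $b=(\nu-1)/(m-\nu)$ and $\epsilon=1/m$. Since $g_{jj}=m/\nu$, all $z_j$ and $L_{jk}$ equal 1, and $e_{jj}=b/2+1$. Hence

$$\Theta\ge2a(b+\epsilon)-b+\epsilon\Big(\frac b2-1\Big)+\Big(\frac b2+1\Big)\sum_jc_j^2\ge\Theta^*.$$

The construction above attains this bound.

(b) Theorem 2 gives $\kappa_m\le\kappa_m^{\rm sub}$. The right side of (3) is a smooth function of $(b,1/m)$ near $(1,0)$. At that point its value is $1/\sqrt2$, and its partial derivatives are $0$ and $3/(2\sqrt2)$. So $\phi_m(b)$ has the expansion (10) whenever $b=1+O(1/m)$. This holds for $b_m$ by (5), and for $b=(\nu-1)/(m-\nu)$ with $\nu=\lceil m/2\rceil$. □

**EXAMPLE 2.** Four subsamples, each omitting a different quarter of the data, appear in Example 1 of Knight and Bassett. Their variance ratio is $\phi_4(2)\approx0.8404$, and by Theorem 2 no convex design of size four falls below 0.8373. With $m=10$ and $\nu=7$ we get 0.7770, against the lower bound 0.7766. ◇

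## 5 A step further: negative coefficients

Non-negativity of the $c_j$ was essential in steps 3 and 4 above. Without it, we can still show that (10) is the optimal value to the stated order.

**THEOREM 4.** There is an absolute constant $C$ such that every design of size $m$, with arbitrary real coefficients, satisfies

$$\kappa(c,G)\ge\frac1{\sqrt2}\Big(1+\frac3{2m+C}\Big).$$

The tool is the following inequality. If $A+N$ and $A-N$ are positive semidefinite matrices of order at most $m$, then for all real $c_j$,

$$\sum_{j,k}c_jc_kA_{jk}^2\ge\frac1m\Big(\sum_jc_jN_{jj}\Big)^2.\tag{11}$$

The case $N=A$ is Theorem 1 of Vybíral (2020). Hinrichs *et al.* (2021) and Krieg and Vybíral (2023) apply it to quadrature with kernels that are squares or sums of squares, and we borrow that idea.

To prove (11), write $N=A^{1/2}TA^{1/2}$ with $T$ symmetric of operator norm at most 1, and put $S=A^{1/2}\mathrm{diag}(c)A^{1/2}$. Then (11) says that $\mathrm{tr}(S^2)\ge\{\mathrm{tr}(ST)\}^2/m$, which follows from the Cauchy-Schwarz inequality.

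**Proof of Theorem 4.** Use the notation of section 3 with $b=1$ and $\epsilon=0$. Now $z_j$ may vanish, in which case row $j$ of $(y_{jk})$ vanishes. Formulas (6) and (8) remain valid if such indices are omitted from the sums involving $M$ and $e$. By (6), (7) and (8),

$$\sqrt2\,\kappa(c,G)\ge1+Q+\sum_{j,k}c_jc_ke_{jk},\tag{12}$$

where

$$Q=\sum_{j,k}c_jc_k(\ell_j+\ell_k-1-L_{jk})=\frac1{2\sqrt\pi}\int_0^\infty\Big\{\sum_jc_j\eta_j(t)\Big\}^2t^{-3/2}dt .$$

For each integer $i\ge1$,

$$r_j^i-1=\frac1{\Gamma(i/2)}\int_0^\infty\eta_j(t)e^{-t/2}t^{i/2-1}dt .$$

By the Cauchy-Schwarz inequality, every polynomial $P$ with $P(1)=1$ therefore satisfies

$$\Big|\sum_jc_jP(r_j)-1\Big|\le C_P\sqrt Q,\tag{13}$$

where $C_P$ depends only on $P$.

Restrict attention to the indices with $z_j>0$, and read products and powers of matrices entrywise. With $U=L/(L+D)$ we have

$$e=\tfrac12A_1^2+A_2^2,\qquad A_1=yL^{-3/2}U,\qquad A_2=yL^{-1/2}U^{1/2}.$$

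Put $\xi_j=r_j^2-1\in(-1,1)$. For $\mu>0$,

$$L_{jk}^{-2\mu}=(r_jr_k)^{2\mu}(1-\xi_j\xi_k)^{-\mu}.\tag{14}$$

Expanding in powers of $\xi_j\xi_k$ shows that this matrix is positive semidefinite. Thus $y/L^2$ is positive semidefinite with unit diagonal. Also

$$U^\mu=\big\{2-\big(1-\sqrt{1-y/L^2}\big)\big\}^{-\mu}$$

is a power series in $y/L^2$ with non-negative coefficients. So $U^\mu$ is positive semidefinite with unit diagonal as well.

The Taylor coefficients of $(1-u)^{-1/4}$ are positive and have infinite sum. We can therefore fix a polynomial $\Pi$ with $\Pi(0)=1$ and $\Pi(1)=0$ whose coefficients are bounded by them in absolute value. Define

$$(N_1)_{jk}=y_{jk}U_{jk}(r_jr_k)^{3/2},\qquad(N_2)_{jk}=y_{jk}U_{jk}^{1/2}(r_jr_k)^{1/2}\,\Pi(\xi_j\xi_k).$$

By (14) and Schur's theorem, $A_1\pm N_1$ and $A_2\pm N_2$ are positive semidefinite. Since $z_j=(2-r_j^2)/r_j^2$, the diagonal entries of $N_1$ and $N_2$ are $P_1(r_j)$ and $P_2(r_j)$, where

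$$P_1(r)=r(2-r^2),\qquad P_2(r)=\frac{(2-r^2)\,\Pi\{(r^2-1)^2\}}r .$$

Both are polynomials, because $\Pi(1)=0$. Both equal 1 at $r=1$. Both vanish at $r=\sqrt2$, so the omitted indices contribute nothing to $\sum_jc_jP_1(r_j)$ or $\sum_jc_jP_2(r_j)$.

Combining (11), (12) and (13), with $C_0=\max(C_{P_1},C_{P_2})$, gives

$$\sqrt2\,\kappa(c,G)-1\ge Q+\frac3{2m}\big(1-C_0\sqrt Q\big)_+^2\ge\frac1{C_0^2+2m/3}.$$

The last step is the Cauchy-Schwarz inequality applied to $1\le C_0\sqrt Q+(1-C_0\sqrt Q)_+$. The theorem follows with $C=3C_0^2$. □

## 6 Final observations

The ratio $1/\sqrt2$ that Knight and Bassett found for bagging is not attained by any finite design. The least possible excess over it is asymptotically $3/(2\sqrt2\,m)$, whether we use subsamples or general weights, and whether or not the coefficients are non-negative. For convex combinations the optimum is known exactly for every $m$. It requires no knowledge of the density, and the same weights are optimal for every linear function of a vector of regression quantiles.

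These results concern the variance of the limit law as $n\to\infty$ with $m$ fixed. They assume non-random weights and a common level α, so L-estimators that use neighbouring levels lie outside the class. Two minima have been determined only up to $O(m^{-2})$: the minimum over ordinary subsamples of unrestricted sizes, and the minimum over real coefficients. We do not know whether the latter is exactly $\kappa_m$.

## References

Arcones, M.A. (1998) Second order representations of the least absolute deviation regression estimator. *Annals of the Institute of Statistical Mathematics.* **50**, 87-117.

Bahadur, R.R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics.* **37**, 577-580.

Breiman, L. (1996) Bagging predictors. *Machine Learning.* **24**, 123-140.

Bühlmann, P. and Yu, B. (2002) Analyzing bagging. *Annals of Statistics.* **30**, 927-961.

Cohn, H. and Kumar, A. (2007) Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society.* **20**, 99-148.

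Graham, R.L., Hinkley, D.V., John, P.W.M. and Shi, S. (1990) Balanced design of bootstrap simulations. *Journal of the Royal Statistical Society, Series B.* **52**, 185-202.

Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2021) Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity.* **65**, 101544.

Kiefer, J. (1967) On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics.* **38**, 1323-1342.

Knight, K. (1997) Some limit theory for $L_1$-estimators in autoregressive models under general conditions. In *$L_1$-Statistical Procedures and Related Topics.* IMS Lecture Notes-Monograph Series, volume 31.

Knight, K. (1998) A delta method approach to Bahadur-Kiefer theorems. *Scandinavian Journal of Statistics.* **25**, 555-568.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. (manuscript, University of Toronto)

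Koenker, R. and Bassett, G. (1978) Regression quantiles. *Econometrica.* **46**, 33-50.

Krieg, D. and Vybíral, J. (2023) New lower bounds for the integration of periodic functions. arXiv:2302.02639.

Papakonstantinou, P.A., Xu, J. and Cao, Z. (2014) Bagging by design (on the suboptimality of bagging). *Proceedings of the AAAI Conference on Artificial Intelligence.* **28**.

Pollard, D. (1991) Asymptotics for least absolute deviation regression estimators. *Econometric Theory.* **7**, 186-199.

Shao, J. and Wu, C.F.J. (1992) Asymptotic properties of the balanced repeated replication method for sample quantiles. *Annals of Statistics.* **20**, 1571-1593.

Vybíral, J. (2020) A variant of Schur's product theorem and its applications. *Advances in Mathematics.* **368**, 107140.

Yudin, V.A. (1993) The minimum of potential energy of a system of point charges. *Discrete Mathematics and Applications.* **3**, 75-81.
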